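\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Memory, Passes and Bag Size in Distribution Regression:\\
The Minimax Rate for Every Arrival Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) is attractive for distribution regression because it needs little memory and few passes. Its guarantees presuppose that a bag of samples can be read as a whole. We let the samples of $n$ bags arrive one at a time, in any prescribed order, and determine the best accuracy of an arbitrary algorithm with $m$ bits of memory and $p$ passes. For well-specified models with the set kernel, when the predictor fits into memory, the minimax rate is determined by the number of pairs from a common bag that a cache of size $pm$ can bring together. Tail-averaged SGD on these pairs attains this rate for every order, with a logarithmic overhead in memory. For interleaved or shuffled bags of size $N$ the rate is
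\[ n^{-\frac{r}{2r+\nu}}+\big(N\min\{n,pm\}\big)^{-\frac{r}{2r+1}} \]
up to logarithms, where $r$ and $\nu$ are the regularity and capacity exponents. Hence every algorithm may need polynomially many passes for a problem that takes one pass when the bags arrive intact.
\end{abstract}

\section{Introduction}

In \emph{distribution regression} (DR) \cite{poczos,szabo}, a response is to be predicted from a probability distribution. The training data are generated in two stages. First $n$ labeled distributions are drawn, and then a bag of $N$ points is drawn from each of them. Only the bags and the labels are observed.

The standard approach applies a kernel method to the mean embeddings of the bags. Kernel ridge regression then attains the one-stage rate $n^{-r/(2r+\nu)}$ of \cite{caponnetto} if $N$ is large enough \cite{szabo,fang,bachoc}. M\"ucke \cite{muecke} proposed tail-averaged SGD as a cheaper method and studied the trade-off between its computational cost and its accuracy. For well-specified models and Lipschitz feature maps, the conclusion there is that one pass is enough once
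\begin{equation}\label{eq:classical}
N\gtrsim n^{\frac{2r+1}{2r+\nu}},
\end{equation}
up to logarithms. Random features are another way to reduce the cost \cite{wang}.

These results describe particular algorithms. They leave open which resources DR \emph{requires}. Two-stage sampling also brings a computational difficulty that ordinary regression does not have: one training example is spread over many records. Sensors report side by side, patients return for repeated tests, and stored records get shuffled. A learner then has to remember something about a bag until its next point arrives. We determine the statistical price of being unable to do so.

\paragraph{Contributions.}
We work with the set kernel and a well-specified model. Our main result, Theorem~\ref{th:main}, gives the minimax rate over all algorithms with $m$ bits and $p$ passes, separately for every order of the records. Bag sizes may be unequal. The order enters only through a combinatorial quantity, its \emph{link number}. The lower bound places no restriction on running time or on the form of the predictor.

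The rate is attained by tail-averaged SGD with two points per step. To show this we prove a capacity-dependent bound for SGD that revisits its examples in an arbitrary fixed order (Theorem~\ref{th:sgd}).

For bags that arrive in parallel, the one-stage rate is attainable if and only if
\begin{equation}\label{eq:law}
N\cdot\min\{n,\ pm\}\gtrsim n^{\frac{2r+1}{2r+\nu}},
\end{equation}
up to logarithms. The same holds for a random order that is unknown to the learner (Theorem~\ref{th:shuffle}). So the exponent in \eqref{eq:classical} is a sharp threshold for the product of bag size, memory and passes.

\paragraph{Outline.}
Section~\ref{sec:setup} describes the streaming model and the estimator. The results are stated in Section~\ref{sec:results} and compared with earlier work in Section~\ref{sec:discussion}. The appendices contain the proofs.

\section{The Streaming Distribution Regression Problem}\label{sec:setup}

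Let $\rho$ be the law of a pair $(x,y)$, where $x$ is a probability measure on a space $\cX$ and $y\in\mathbb R$. An \emph{order} is a sequence $\pi\in\{1,\dots,n\}^S$ with $S\ge2$. The data arise as follows.
\begin{enumerate}
\item Pairs $(x_1,y_1),\dots,(x_n,y_n)$ are drawn independently from $\rho$.
\item Given these pairs, points $s_t\sim x_{\pi_t}$ are drawn independently. The \emph{stream} is the sequence of \emph{records} $(\pi_t,y_{\pi_t},s_t)$, $t=1,\dots,S$.
\end{enumerate}

\subsection{Mean Embeddings and the Set Kernel}

Let $G$ be a measurable kernel on $\cX$ with separable reproducing kernel Hilbert space $\cH_G$, and write $G_s=G(s,\cdot)$.

\begin{assumption}[Boundedness]\label{ass:bounded}
We have $G(s,s)\le1$ for all $s$, and $|y|\le1$ almost surely.
\end{assumption}

The mean embedding of $x$ is $\mu_x=\int G_s\,dx(s)$. The \emph{set kernel} is $K(\mu,\mu')=\ip{\mu,\mu'}$. Its hypotheses are the maps $\mu_x\mapsto\ip{h,\mu_x}=\int h\,dx$, which we identify with $h\in\cH_G$. Put $\Sigma=\E[\mu_x\otimes\mu_x]$ and $\|h\|_\Sigma=\|\Sigma^{1/2}h\|$. The error of a predictor $\hat f$, linear or not, is the root of its excess risk:
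\[ \Err(\hat f)=\Big(\int\big(\hat f(\mu_x)-\E[y\mid x]\big)^2\,d\rho\Big)^{1/2}. \]

\subsection{Algorithms With Bounded Memory}

An \emph{$(m,p)$-algorithm} reads the stream $p$ times and keeps a state in $\{0,1\}^m$. The new state is an arbitrary measurable function of the old state, the current record, its position, the pass number and a random seed independent of the data. The predictor is an arbitrary measurable function of the final state and the seed. Except in Section~\ref{sec:shuffle}, the order is a known schedule, and all these functions may depend on it.

\subsection{Solving DR With SGD on Links}

\begin{definition}[Link number]
A \emph{link} is a pair of positions $t<t'$ with $\pi_t=\pi_{t'}$. It is \emph{open} during $[t,t')$. A family of links is \emph{$(k,L)$-admissible} if no position is used twice, at most $k$ links are open at any time, and at most $L$ links belong to any one bag. The \emph{link number} $H_\pi(k,L)$ is the largest size of such a family.
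\end{definition}

A cache with $k$ cells can serve an admissible family, since it only has to hold the first point of each open link. The link number is thus a relative of the hit count in offline paging \cite{belady}.

Take $T$ links with distinct endpoints, numbered $t=0,\dots,T-1$. Let link $t$ belong to bag $j_t$ and carry the points $s'_t,s''_t$. With a step size $\eta>0$ and $h_0=0$, define
\begin{equation}\label{eq:sgd}
h_{t+1}=h_t-\eta\big(h_t(s'_t)-y_{j_t}\big)G_{s''_t},
\qquad
\bar h_T=\frac1{\lceil T/2\rceil}\sum_{t=\lfloor T/2\rfloor}^{T-1}h_t .
\end{equation}
Because the two points are conditionally independent, the step is an unbiased estimate of the one-stage gradient. This is the double sampling device of \cite{baird,cesa}.

\paragraph{Main goals.}
We want to know how small $\E\,\Err(\hat f)$ can be for given $\pi$, $m$ and $p$, and whether any algorithm makes better use of its memory than \eqref{eq:sgd}.

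\section{Main Results}\label{sec:results}

We impose the usual source and capacity conditions.

\begin{assumption}[Regularity]\label{ass:source}
For some $r\ge\frac12$ we have $\E[y\mid x]=\ip{f,\mu_x}$, where $f=\Sigma^{r-1/2}g$ and $\|g\|\le1$.
\end{assumption}

\begin{assumption}[Effective dimension]\label{ass:capacity}
For some $\nu\in(0,1]$ and all $\lambda\in(0,1]$,
\[ \cN(\lambda):=\mathrm{trace}\big(\Sigma(\Sigma+\lambda)^{-1}\big)\le3\lambda^{-\nu}. \]
\end{assumption}

Let $\cP$ be the class of all $\rho$ that satisfy Assumptions~\ref{ass:bounded}, \ref{ass:source} and \ref{ass:capacity}. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend at most on $r$ and $\nu$ unless stated otherwise.

Given a bound $D$ on the dimension of $\cH_G$, put
\[ d(\lambda)=\min\{D,\lambda^{-\nu}\},\qquad L(\lambda)=\Big\lceil\frac1{\lambda\,d(\lambda)}\Big\rceil . \]
We call $\lambda\in(0,1]$ \emph{feasible} if
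\begin{equation}\label{eq:feasible}
H_\pi\big(pm,L(\lambda)\big)\ge\lambda^{-(2r+1)} .
\end{equation}
Let $\lambda_*>0$ be the infimum of the feasible values, with $\lambda_*=1$ if there are none. For the lower bounds we use $\cX_D=\{\pm e_0,\dots,\pm e_{D-1}\}\subset\mathbb R^D$ with $G(s,s')=\ip{s,s'}$.

\begin{theorem}[Minimax rate for every order]\label{th:main}
Let $m\ge D\ge2$ and $p\ge1$, and let $\pi$ be any order.
\begin{enumerate}
\item On $\cX_D$, every $(m,p)$-algorithm satisfies
\[ \sup_{\rho\in\cP}\E\,\Err(\hat f)\ge c\,\lambda_*^{\,r}. \]
\item On any finite $\cX$ with $\dim\cH_G\le D$, the recursion \eqref{eq:sgd} can be run with $p$ passes and $Cm\log(nS|\cX|)$ bits so that
\[ \sup_{\rho\in\cP}\E\,\Err(\bar h_T)\le C\lambda_*^{\,r}. \]
\end{enumerate}
\end{theorem}

The conditions $m\ge D$ and $|\cX|<\infty$ only ensure that an iterate and a point can be stored. The statistical guarantee behind the second part holds in any dimension.

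\begin{theorem}[SGD along an arbitrary order]\label{th:sgd}
Suppose Assumptions~\ref{ass:bounded} and \ref{ass:source} hold. Let $j_0,\dots,j_{T-1}$ be a deterministic sequence in which no bag occurs more than $L$ times. If $\eta L\le\frac14$ and $\eta^2T\le\frac1{12}$, then, with $\lambda=(\eta T)^{-1}$,
\[ \E\,\Err(\bar h_T)\le C\Big(\lambda^r+\sqrt{\frac{L\,(1+\cN(\lambda))}{T}}+\frac1{\sqrt{\lambda T}}\Big). \]
\end{theorem}

The three terms are the bias, the first-stage variance and the second-stage variance. The two variances balance at about $L(\lambda)$ links per bag, which explains the cap in \eqref{eq:feasible}.

\subsection{Intact and Interleaved Bags}

Suppose all bags have size $N$. They are \emph{intact} if the records of each bag are consecutive. They are \emph{interleaved} if the stream consists of $N$ rounds, each of which contains one record of every bag, in any order.

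\begin{corollary}[Learning rates]\label{cor:rates}
Let $n,N,D\ge2$ and $m\ge D\ge n^{\nu/(2r+\nu)}$.
\begin{enumerate}
\item For intact bags, $\lambda_*^{\,r}\asymp n^{-\frac r{2r+\nu}}+(Nn)^{-\frac r{2r+1}}$.
\item For interleaved bags, $\lambda_*^{\,r}\asymp n^{-\frac r{2r+\nu}}+\big(N\min\{n,pm\}\big)^{-\frac r{2r+1}}$.
\end{enumerate}
\end{corollary}

In the second case SGD does not need to know the order within the rounds.

\subsection{Shuffled Bags}\label{sec:shuffle}

The stream is \emph{shuffled} if $S=nN$ and the indices $\pi_t$ are independent, uniform and independent of the first-stage sample. The algorithm learns $\pi_t$ only by reading record $t$, and every pass sees the same stream. Theorem~\ref{th:main} does not settle this case. A shuffled stream contains many short links, and we have to show that they cannot be found cheaply.

\begin{theorem}[Minimax rate for a shuffled stream]\label{th:shuffle}
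Let $n,N,D\ge2$ and $m\ge D\ge n^{\nu/(2r+\nu)}$. On $\cX_D$, every $(m,p)$-algorithm for the shuffled stream satisfies
\[ \sup_{\rho\in\cP}\E\,\Err(\hat f)\gtrsim n^{-\frac r{2r+\nu}}+\big(N\min\{n,\ pm\log^5(nN)\}\big)^{-\frac r{2r+1}} . \]
In the setting and with the resources of Theorem~\ref{th:main}, part 2, SGD achieves
\[ \sup_{\rho\in\cP}\E\,\Err(\bar h_T)\lesssim n^{-\frac r{2r+\nu}}+\big(N\min\{n,pm\}\big)^{-\frac r{2r+1}} . \]
\end{theorem}

\begin{remark}[Other embedding kernels]\label{rem:kernels}
The memory barrier is not special to $\cX_D$. The second terms in Corollary~\ref{cor:rates} and in the lower bound of Theorem~\ref{th:shuffle} are lower bounds for every $G$ that has a nonsingular $6\times6$ Gram matrix, with constants depending on $G$. This includes the Gaussian, Laplace and Mat\'ern kernels.
\end{remark}

\section{Discussion of Results}\label{sec:discussion}

\paragraph{High level comments.}
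Once the predictor fits into memory, memory and passes matter only through their product. Take $r=\nu=\frac12$ and let $N$, $D$ and $m$ be of order $n^{1/3}$. With intact bags, one pass gives the optimal error $n^{-1/3}$. If the same records are interleaved, the best error after one pass is $n^{-1/6}$, and about $n^{2/3}$ passes are needed to return to $n^{-1/3}$. Sketching or hashing the bags gains at most logarithmic factors over storing single points.

The obstacle is the covariance of the embeddings. In our hard instances a single record has the same law under all hypotheses, and the signal lies in a weak correlation between two records of one bag. The lower bounds remain valid if all labels are available to the algorithm at no cost.

\paragraph{Comparison to two-stage methods.}
The papers \cite{szabo,fang,bachoc,muecke,wang} give sufficient bag sizes for specific estimators. We know of no earlier lower bound on memory or passes for DR. The set kernel satisfies the H\"older condition of \cite{szabo,muecke} with exponent one, so our lower bounds hold within their assumptions. Under \eqref{eq:classical}, condition \eqref{eq:law} holds for every $m$ and $p$. Smaller bags can be paid for with memory or passes, down to $N\asymp n^{(1-\nu)/(2r+\nu)}$.

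\paragraph{Comparison to one-stage SGD.}
Capacity-dependent rates are known for fresh examples \cite{dieuleveut} and for sampling with replacement \cite{lin,pillaud,mnr}. The cyclic analysis of \cite{rosasco} is capacity independent. Theorem~\ref{th:sgd} allows any pattern of repetitions. Its proof applies leave-one-out stability \cite{bousquet,hardt} to the recursion and to its adjoint. In \cite{pillaud,muecke}, several passes are used to make SGD accurate on mis-specified problems. Here they are necessary for all algorithms with the given memory, on well-specified problems.

\paragraph{Comparison to memory lower bounds.}
Memory--sample trade-offs are known for regression with complete examples \cite{steinhardt,sharan} and for several testing and estimation problems \cite{crouch,dagan,braverman,garg}. In our problem the records share latent variables under every hypothesis, and these variables are easy to read but costly to retain.

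The closest tool is the communication bound for estimating a correlation of Hadar, Liu, Polyanskiy and Shayevitz \cite{hadar}, which Liu \cite{liu} extended to sparse binary sources. Lemma~\ref{lem:two} is a variant of these results. We prove it with the tensorization argument of \cite{hadar} and the cut-and-paste identity of \cite{baryossef}. Hybrids over dyadic time scales were used for streams by Dinur \cite{dinur}.

\paragraph{Limitations.}
Our upper bounds concern the set kernel and $r\ge\frac12$, whereas \cite{muecke} also covers nonlinear kernels and $r<\frac12$. We do not determine the memory-constrained rate in those cases or for $m<D$. We also do not know which of the logarithmic factors are necessary.

\appendix

\section{Preliminary Results}

\begin{lemma}[Cutting an order into blocks]\label{lem:blocks}
Let $H=H_\pi(k,L)$. There are a set $B$ of bags and a partition of the positions into $b$ consecutive blocks such that $L|B|\le H$, $k(b-1)\le H$, and at most $3H$ positions are repeated. Here a position is \emph{repeated} if its bag is not in $B$ and occurs at least twice in its block.
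\end{lemma}

\begin{proof}
Scan $\pi$ from left to right. Link the current position to an unused earlier position of the same bag in the current block, provided there is one and the bag has fewer than $L$ links so far. Close the block as soon as it contains $k$ links. The resulting family is admissible, so it has at most $H$ links. All blocks but the last contain $k$ of them. Let $B$ consist of the bags that end up with $L$ links. A bag outside $B$ with $i\ge2$ positions in a block has $\lfloor i/2\rfloor\ge i/3$ links there.
\end{proof}

We write $\KL_Z(P\|Q)$ for the Kullback--Leibler divergence between the laws of $Z$ under $P$ and $Q$. Information is measured in nats.

\begin{lemma}[Two parties]\label{lem:two}
Under $P$, let $(X_j,Y_j)$ be finitely many independent pairs. Suppose the $j$-th pair has density $1+\xi_j(X_j)\phi_j(Y_j)$ with respect to the product of its marginals, where
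\[ \E\xi_j=\E\phi_j=0,\quad|\xi_j|\le1,\quad|\phi_j|\le\beta\le\tfrac1{40},\quad\E\xi_j^2\le q,\quad\E\phi_j^2\le q\beta^2,\quad q\le1 . \]
Let $\bar P=P_X\otimes P_Y$. Let $\Pi$ be the cell containing $(X,Y)$ in a partition into at most $2^k$ product sets. Then $\KL_{X,\Pi}(P\|\bar P)\le Cq\beta^2k$ with an absolute constant $C$.
\end{lemma}

\begin{proof}
{\bf (1) Reduction to one coordinate.}
Under $\bar P$, the variables $X$ and $Y$ are independent given $\Pi$. The chain rule therefore gives
\[ I(X;Y)=\KL_{X,\Pi}(P\|\bar P)+\E\,\KL(P_{Y|X,\Pi}\|\bar P_{Y|\Pi})\ge\KL_{X,\Pi}(P\|\bar P)+I(X;Y\mid\Pi). \]
Put $W_j=(\Pi,X_{<j},Y_{>j})$. Expand $I(X;Y\mid\Pi)=\sum_{i,j}I(X_i;Y_j\mid\Pi,X_{<i},Y_{>j})$ and keep the diagonal terms. This shows $\KL_{X,\Pi}(P\|\bar P)\le\sum_jR_j$, where
\begin{align*}
R_j&=I(X_j;Y_j)-I(X_j;Y_j\mid W_j)=I(X_j,Y_j;W_j)-M_j,\\
M_j&=I(X_j;W_j\mid Y_j)+I(Y_j;W_j\mid X_j).
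\end{align*}
Since the pairs are independent, $M_j\le I(X_j;\Pi\mid X_{<j},Y)+I(Y_j;\Pi\mid Y_{>j},X)$. Hence $\sum_jM_j\le2k$. We will show that
\begin{equation}\label{eq:single}
R_j\le768\,q\beta^2\,I(X_j,Y_j;W_j).
\end{equation}
As $768\beta^2\le\frac12$, this gives $R_j\le1536\,q\beta^2M_j$, and the lemma follows.

{\bf (2) Bounding $R_j$ by posterior means.}
Given $(X_{\le j},Y_{\ge j})$, the vectors $X_{>j}$ and $Y_{<j}$ are independent. The conditional density of $W_j$ given $(X_j,Y_j)=(x,y)$ therefore factors as $a_w(x)b_w(y)$. We now drop the index $j$, and write $\bar\E$ for expectation when this channel receives independent inputs.

With independent inputs, the posterior given $W=w$ is a product $\alpha\otimes\alpha'$. Let $\bar\xi(w)$ and $\bar\phi(w)$ be the corresponding means of $\xi$ and $\phi$, and let $Z=1+\bar\xi\bar\phi\ge\frac12$. Under $P$, the law of $W$ is multiplied by $Z$, and the posterior has density $(1+\xi\phi)/Z$ with respect to $\alpha\otimes\alpha'$. Consequently
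\[ \E[\log(1+\xi\phi)\mid w]-\log Z=I(X;Y\mid W=w)+\KL(P_{X|w}\|\alpha)+\KL(P_{Y|w}\|\alpha'). \]
Average over $w$ and use $I(X;Y)=\E\log(1+\xi\phi)$. The law $P_{X|w}$ has density $(1+\xi\bar\phi)/Z$ with respect to $\alpha$, and similarly for $P_{Y|w}$. Bounding each divergence by the $\chi^2$-divergence, we get
\begin{align}
R&=\E\big[\log Z+\KL(P_{X|W}\|\alpha)+\KL(P_{Y|W}\|\alpha')\big]\notag\\
&\le\bar\E\big[\bar\xi^2\bar\phi^2+2\bar\phi^2\,\mathrm{Var}_\alpha\xi+2\bar\xi^2\,\mathrm{Var}_{\alpha'}\phi\big]
\le2\,\bar\E\big[\bar\phi(W)^2\xi(X)^2+\bar\xi(W)^2\phi(Y)^2\big].\label{eq:R}
\end{align}

{\bf (3) Bounding the posterior means.}
Let $\Gamma_{xy}(w)=\sqrt{a_w(x)b_w(y)}$, and let $\Gamma$ be the square root of the density of $W$ under $P$. Put
\[ \delta(x,y)=\|\Gamma_{xy}-\Gamma\|_2^2,\quad\delta_1(x)=\E\,\delta(x,Y),\quad\delta_2(y)=\E\,\delta(X,y),\quad\bar\delta=\bar\E\,\delta(X,Y). \]
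The squared Hellinger distance is at most the KL divergence, so $\bar\delta\le2\E\,\delta(X,Y)\le2I(X,Y;W)$. The factorization implies $\|\Gamma_{xy}-\Gamma_{x'y'}\|_2=\|\Gamma_{xy'}-\Gamma_{x'y}\|_2$. The triangle inequality and an average over independent $x',y'$ then give
\[ \delta(x,y)\le3\big(\bar\delta+\delta_1(x)+\delta_2(y)\big). \]
Let $X'$ be an independent copy of $X$. Since $\E\xi=0$, for fixed $y$ and $w$ we have
\[ \bar\xi(w)\,\E\,\Gamma_{Xy}(w)^2=\E\big[\xi(X)\big(\Gamma_{Xy}(w)^2-\Gamma_{X'y}(w)^2\big)\big]. \]
Apply Cauchy--Schwarz to the difference of squares and integrate over $w$:
\[ \bar\E[\bar\xi^2\mid Y=y]\le4\,\E\big[\xi(X)^2\|\Gamma_{Xy}-\Gamma_{X'y}\|_2^2\big]\le8\,\E\big[\xi(X)^2(\delta(X,y)+\delta_2(y))\big]. \]
It follows that
\[ \bar\E[\bar\xi^2\phi^2]\le32\,\bar\E\big[\xi^2\phi^2(\bar\delta+\delta_1(X)+\delta_2(Y))\big]\le96\,q\beta^2\bar\delta . \]
The hypotheses are symmetric in $\xi$ and $\phi/\beta$, so the other term in \eqref{eq:R} obeys the same bound. This proves \eqref{eq:single}.
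\end{proof}

Now cut a stream into consecutive blocks. Let $\Pi$ list the states of an $(m,p)$-algorithm at all block boundaries in all passes, including the final state.

\begin{lemma}[Additivity over blocks]\label{lem:add}
Let $E$ be a random variable that includes the seed. Suppose the blocks are conditionally independent given $E$, under both $P$ and $Q$. Let $P^{(i)}$ be obtained from $P$ by giving block $i$ its conditional law under $Q$. Then
\[ \KL_{E,\Pi}(P\|Q)=\KL_E(P\|Q)+\sum_i\KL_{E,\Pi}(P\|P^{(i)}). \]
Moreover, for a fixed seed, the states that enter and leave block $i$ partition the pairs (rest of the stream, block $i$) into at most $2^{2pm}$ product sets. Together with the rest of the stream, these states determine $\Pi$.
\end{lemma}

\begin{proof}
A given value of $\Pi$ occurs exactly when every block maps each of its prescribed incoming states to the prescribed outgoing state. This is a separate condition on each block. Given $E$, the log-likelihood ratio of $\Pi$ is therefore a sum over blocks, and the $i$-th summand is the log-likelihood ratio of $P$ against $P^{(i)}$. The last two claims follow from the same description.
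\end{proof}

\section{Results for Tail-Averaged SGD}\label{app:upper}

Write $\mu_t=\mu_{x_{j_t}}$ and $A_t=\mathrm{Id}-\eta\,\mu_t\otimes\mu_t$. The $A_t$ are self-adjoint contractions. Sums over $t$ run from $0$ to $T-1$.

\subsection{A General Result}

\begin{lemma}\label{lem:linear}
Let $\eta L\le\frac14$ and $\lambda=(\eta T)^{-1}$. Let $w_0=0$ and $w_{t+1}=A_tw_t+\eta\chi_t$, and put
\[ R=\sum_t\E\ip{\mu_t,w_t}^2,\qquad P=\sum_t\E\|w_t\|_\Sigma^2,\qquad V=\sum_t\E\|\chi_t\|^2 . \]
\begin{enumerate}
\item[(a)] If $\chi_t$ is a centered function of $x_{j_t}$, then $P\lesssim\eta LV$.
\item[(b)] Suppose $\chi_t$ is a function of the data of bag $j_t$ and of fresh randomness, multiplied by a fresh uniform sign. Then $P\lesssim\eta V$.
\item[(c)] If $\chi_t\in\{0,g\}$ is deterministic, then $R\lesssim T\|(\Sigma+\lambda)^{-1/2}g\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $w^{(j)}$ by the same recursion, except at the steps of bag $j$. There we replace $A_t$ by $\mathrm{Id}$ and, in cases (a) and (b), $\chi_t$ by $0$. Then $w^{(j)}$ is independent of bag $j$.

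The difference $w-w^{(j)}$ is contracted at the steps of other bags. At a step $s$ of bag $j$ it changes by $-\eta\ip{\mu_s,w_s}\mu_s$, plus $\eta\chi_s$ in cases (a) and (b). In case (b) the propagated terms $\chi_s$ are orthogonal in $L^2$. Put $\Delta_t=w_t-w_t^{(j_t)}$, and let $L'=L,1,0$ in the three cases. We obtain
\[ \E\|\Delta_t\|^2\le2\eta^2\sum_{s:\,j_s=j_t}\big(L\,\E\ip{\mu_s,w_s}^2+L'\,\E\|\chi_s\|^2\big),
\qquad\sum_t\E\|\Delta_t\|^2\le2\eta^2L(LR+L'V). \]
By independence, $\E\|w_t^{(j_t)}\|_\Sigma^2=\E\ip{\mu_t,w_t^{(j_t)}}^2$. Two applications of the triangle inequality give
\begin{equation}\label{eq:transfer}
P\le2R+8\sum_t\E\|\Delta_t\|^2\le3R+4\eta L'V .
\end{equation}
Expanding the square, we also have
\begin{equation}\label{eq:energy}
\|w_{t+1}\|^2\le\|w_t\|^2-\eta\ip{\mu_t,w_t}^2+2\eta\ip{\chi_t,w_t}+2\eta^2\|\chi_t\|^2 .
\end{equation}

In case (a), $\E\ip{\chi_t,w_t}=\E\ip{\chi_t,\Delta_t}$. Summing \eqref{eq:energy} gives $R\le3\eta L\sqrt{V(R+V)}+2\eta V$, hence $R\lesssim\eta LV$. In case (b), $\E\ip{\chi_t,w_t}=0$, hence $R\le2\eta V$. Both claims now follow from \eqref{eq:transfer}.

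In case (c), put $g_*=\|(\Sigma+\lambda)^{-1/2}g\|$ and
\[ Q=P+\lambda\sum_t\E\|w_t\|^2,\qquad F=2g_*\sqrt{TQ}+4Tg_*^2 . \]
Note that $\eta\|g\|^2\le\eta(1+\lambda)g_*^2\le2g_*^2$. Summing \eqref{eq:energy} and using Cauchy--Schwarz shows $R\le F$ and $\E\|w_t\|^2\le\eta F$ for all $t$. By \eqref{eq:transfer}, $Q\le4F$. Inserting this into the definition of $F$ gives $F\lesssim Tg_*^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sgd}}

We also allow for finite precision. If $\dim\cH_G=D<\infty$, the coordinates of $h_t$ in an orthonormal basis may be rounded after each step, independently and without bias, to a grid of mesh $\eta/\sqrt D$. The case $T=1$ is trivial, so let $T\ge2$. A bar denotes the tail average.

Let $\mathbf x=(x_1,\dots,x_n)$ and $\varepsilon_j=y_j-\ip{f,\mu_{x_j}}$. Then
\[ h_{t+1}-f=A_t(h_t-f)+\eta\varepsilon_{j_t}\mu_t+\eta\zeta_t , \]
where, given the first-stage sample, the $\zeta_t$ are martingale differences. Their conditional covariance is at most $(1+\|h_t\|)^2C_t$, with
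\[ C_t=\int G_s\otimes G_s\,dx_{j_t}(s)+\mathrm{Id}/D,\qquad\mathrm{trace}\,C_t\le2 . \]
The term $\mathrm{Id}/D$ is omitted if there is no rounding.

We split $h_t-f=v^0_t+v^1_t+v^2_t+v^3_t$. Here $v_t^0=-(\mathrm{Id}-\eta\Sigma)^tf$, and $v^1,v^2,v^3$ solve the recursion of Lemma~\ref{lem:linear} with
\[ \chi_t=(\Sigma-\mu_t\otimes\mu_t)v^0_t,\qquad\chi_t=\varepsilon_{j_t}\mu_t,\qquad\chi_t=\zeta_t, \]
respectively.

{\bf (1) Bounding the bias.}
We have $\|v_t^0\|_\Sigma\le\sup_{\sigma\ge0}\sigma^re^{-\eta t\sigma}\lesssim(\eta t)^{-r}$, so $\|\bar v^0\|_\Sigma\lesssim\lambda^r$.

{\bf (2) Bounding the design noise.}
For $v^1$ we have $V\le\sum_t\|v^0_t\|_\Sigma^2\le1/\eta$. Lemma~\ref{lem:linear}(a) and convexity give $\E\|\bar v^1\|_\Sigma^2\lesssim L/T$.

{\bf (3) Bounding the label noise.}
Fix $g\in\cH_G$. Define the adjoint recursion by $w_{T-1}=0$ and $w_{t-1}=A_tw_t+\eta\mathbf 1\{t\ge\lfloor T/2\rfloor\}g$. Then
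\[ \ip{g,\bar v^2}=\frac1{\lceil T/2\rceil}\sum_t\varepsilon_{j_t}\ip{\mu_t,w_t}. \]
Given $\mathbf x$, the $\varepsilon_j$ are independent and centered, with variance at most one. Group the terms by bag and apply Lemma~\ref{lem:linear}(c) to the reversed sequence:
\[ \E\ip{g,\bar v^2}^2\le\frac{4L}{T^2}\sum_t\E\ip{\mu_t,w_t}^2\lesssim\frac LT\|(\Sigma+\lambda)^{-1/2}g\|^2 . \]
Let $(\psi_i)$ be an orthonormal eigenbasis of $\Sigma$ with eigenvalues $\sigma_i$. Summing over $g=\Sigma^{1/2}\psi_i$ yields $\E\|\bar v^2\|_\Sigma^2\lesssim L\cN(\lambda)/T$.

{\bf (4) Bounding the norm of the iterates.}
Fix $t$ and $g$, and put $g_{t-1}=g$ and $g_{s-1}=A_sg_s$. As in step (3),
\[ \E[\ip{g,v_t^2}^2\mid\mathbf x]\le\eta^2L\sum_{s<t}\ip{\mu_s,g_s}^2 . \]
For any $g'$,
\[ \|g_{s-1}-g'\|^2\le\|g_s-g'\|^2-\eta\ip{\mu_s,g_s}^2+2\eta\ip{\mu_s,g_s}\ip{\mu_s,g'}. \]
Summing this for $g'=0$ and for $g'=g$ gives $\eta\sum_{s<t}\ip{\mu_s,g_s}^2\le\min\{\|g\|^2,4\eta\sum_{s<t}\ip{\mu_s,g}^2\}$. Thus, for all $t$,
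\[ \E[\|v^2_t\|^2\mid\mathbf x]\le W:=\eta L\sum_i\min\Big\{1,\ 4\eta\sum_{s<T}\ip{\mu_s,\psi_i}^2\Big\}, \]
and $\E W\le\eta L\sum_i\min\{1,4\sigma_i/\lambda\}\le5\eta L\cN(\lambda)$.

Let $\Psi=\max_t\E[(1+\|h_t\|)^2\mid\mathbf x]$. Both $f$ and $v^0_t+v^1_t=-A_{t-1}\cdots A_0f$ have norm at most one. Also $\E[\|v_t^3\|^2\mid\mathbf x]\le2\eta^2T\Psi\le\Psi/6$. Hence $\Psi\le27+3W+\Psi/2$, and
\begin{equation}\label{eq:psi}
\E\Psi\lesssim1+\eta L\cN(\lambda).
\end{equation}

{\bf (5) Bounding the second-stage noise.}
Let $w$ solve the recursion of Lemma~\ref{lem:linear} with $\chi_t=\pm(G_{s''_t}+o_t)$. The sign is fresh and uniform, and $o_t$ is a uniformly random signed coordinate vector, or $0$ if there is no rounding. Then $\E[\chi_t\otimes\chi_t\mid\mathbf x]=C_t$. The $A_t$ are functions of $\mathbf x$, so comparing covariances gives
\[ \E[\|v_t^3\|_\Sigma^2\mid\mathbf x]\le\Psi\,\E[\|w_t\|_\Sigma^2\mid\mathbf x]. \]
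By convexity, Cauchy--Schwarz, Lemma~\ref{lem:linear}(b) and \eqref{eq:psi},
\[ \big(\E\|\bar v^3\|_\Sigma\big)^2\le\E\Psi\cdot\frac{2P}T\lesssim\eta+\eta^2L\cN(\lambda)\le\frac1{\lambda T}+\frac{L\cN(\lambda)}T . \]
Adding the four contributions proves the theorem. \qed

\subsection{Upper Bounds for Streams}

\paragraph{Storage.}
We use the rounded recursion and output $0$ if $\|h_t\|$ ever exceeds $T^2$. Since $\cN(\lambda)\le\eta T$, \eqref{eq:psi} and Markov's inequality show that this has probability $O(T^{-2})$. As $\Err(0)\le1$, Theorem~\ref{th:sgd} is unaffected. In the applications below $\eta\gtrsim1/T$. The iterate and its running sum then take $O(D\log(2TD))$ bits. A cache cell holds a bag index and a point, which takes $O(\log(2n|\cX|))$ bits.

\begin{proof}[Proof of Theorem~\ref{th:main}, part 2]
If no value is feasible, output $0$. Otherwise take a feasible $\lambda\le2\lambda_*$ and a $(pm,L)$-admissible family of $T=\lceil\lambda^{-2r-1}\rceil$ links, where $L=L(\lambda)\le2/(\lambda d(\lambda))$.

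Intervals that overlap at most $pm$-fold can be colored greedily with $pm$ colors so that intervals of one color are disjoint. Serve $m$ colors in each pass, and make a step whenever a served link closes. This needs $m$ cache cells.

Choose $\eta=1/(8\lambda T)$. Since $r\ge\frac12$, we have $\eta L\le\frac14$ and $\eta^2T\le\frac1{64}$. Since $\cN(8\lambda)\le3d(\lambda)$, all three terms in Theorem~\ref{th:sgd} are $O(\lambda^r)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
For intact bags, $H_\pi(pm,L)=n\min\{L,\lfloor N/2\rfloor\}$.

For interleaved bags, every link is open at the end of some round. So $H_\pi(pm,L)\le\min\{nL,Nk\}$ with $k=\min\{n,pm\}$. Conversely, group the rounds in pairs and link $k$ bags in each pair of rounds, going through the bags cyclically. This gives $H_\pi(pm,L)\ge\min\{nL,\lfloor N/2\rfloor k\}$.

Finally, $nL(\lambda)\gtrsim\lambda^{-2r-1}$ is equivalent to $\lambda^{2r}\gtrsim d(\lambda)/n$. By the assumption on $D$, this is equivalent to $\lambda\gtrsim n^{-1/(2r+\nu)}$. Inserting these facts into \eqref{eq:feasible} proves both claims.
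\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:shuffle}]
Cut the stream into $N$ windows of length $n$. Assign $k=\min\{n,pm\}$ bags to each window, cyclically, and serve at most $m$ of them per pass. For each assigned bag, link its first two records in the window, if they exist.

Each of these $U=Nk$ attempts succeeds with probability at least $1-e^{-1}-\frac12\ge\frac18$. Different windows are independent, and the multinomial counts within a window are negatively associated. By Chebyshev's inequality, at least $T=\lceil U/16\rceil$ attempts succeed with probability $1-O(1/U)$. In that case we use the first $T$ links. Otherwise we output $0$.

Conditionally on $\pi$, Theorem~\ref{th:sgd} applies with $L=\lceil U/n\rceil$, so that $L/T\le16/n+16/U$. Take $\lambda=\max\{n^{-1/(2r+\nu)},U^{-1/(2r+1)}\}$ and $\eta=1/(128\lambda T)$. Then $\lambda\ge1/n$ and $\lambda^2\ge1/U$, so both step size conditions hold. The error is $O(\lambda^r)$.
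\end{proof}

\section{Lower Bounds for All Algorithms}\label{app:lower}

\subsection{The Hard Instances}\label{app:instances}

Fix $\lambda\in(0,1]$ and an integer $1\le J\le\min\{D-1,\lambda^{-\nu}\}$. With a small constant $\gamma_0\le\frac1{60}$, put
\[ a=\tfrac16\,96^{1/2-r},\qquad\gamma=\gamma_0\lambda^r,\qquad\tau=\tfrac12\sqrt{J\lambda}\le\tfrac12,\qquad\beta=3\tau\gamma\le\tfrac1{40}. \]
For $\omega\in\{\pm1\}^J$ we define $\rho_\omega$ as follows. Draw a cell $\kappa$ uniformly from $\{1,\dots,J\}$ and set $\sigma=\omega_\kappa$. Draw $(y,z,\theta)\in\{\pm1\}^2\times[-1,1]$ with density
\begin{equation}\label{eq:density}
\tfrac18(1+\sigma\gamma z\theta)\big(1+ay(z-\sigma\gamma\theta)\big)=\tfrac18\big(1+\sigma\gamma z\theta+A(\theta)yz\big),
\qquad A(\theta)=a(1-\gamma^2\theta^2).
\end{equation}
The distribution $x$ produces a \emph{strong} or a \emph{weak} point, each with probability $\frac12$. A strong point equals $ze_0$. A weak point equals $ue_\kappa$, where $u$ is a sign with mean $\tau\theta$. Thus $\mu_x=\frac12(ze_0+\tau\theta e_\kappa)$, and
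\[ \E[y\mid x]=a(z-\omega_\kappa\gamma\theta)=\ip{f_\omega,\mu_x},\qquad f_\omega=2a\Big(e_0-\frac{2\gamma}{\sqrt\lambda}\,v\Big),\qquad v=\frac1{\sqrt J}\sum_{i=1}^J\omega_ie_i . \]

\begin{lemma}\label{lem:class}
Every $\rho_\omega$ belongs to $\cP$.
\end{lemma}

\begin{proof}
The plane spanned by $e_0$ and $v$ is invariant under $\Sigma$, and there
\[ \Sigma=\begin{pmatrix}1/4&\gamma\sqrt\lambda/24\\ \gamma\sqrt\lambda/24&\lambda/48\end{pmatrix}. \]
One eigenvalue of this matrix lies in $[\frac14,\frac13]$ and the other in $[\frac\lambda{96},\frac\lambda{48}]$. The remaining $J-1$ nonzero eigenvalues of $\Sigma$ equal $\lambda/48$. Hence, for $\lambda'\le1$,
\[ \cN(\lambda')\le1+J\min\{1,\lambda/\lambda'\}\le1+J(\lambda/\lambda')^\nu\le2(\lambda')^{-\nu}. \]
Let $\psi$ be the unit eigenvector for the small eigenvalue in the plane. The first row of the eigenvalue equation gives $|\ip{\psi,e_0}|\le\gamma\sqrt\lambda/5$. Therefore $|\ip{f_\omega,\psi}|\le5a\gamma/\sqrt\lambda\le a\lambda^{r-1/2}$. Since $\|f_\omega\|\le3a$, we get $\|\Sigma^{1/2-r}f_\omega\|\le3a\,4^{r-1/2}+a\,96^{r-1/2}\le1$.
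\end{proof}

\paragraph{From prediction to testing.}
Let $\|\cdot\|_0$ be the $L^2$-norm for uniform $(\kappa,z,\theta)$, and let $d_H$ be the Hamming distance. Under $\rho_\omega$ we have $\Err(\hat f)^2\ge\frac12\|\hat f-f_\omega\|_0^2$. Moreover $\|f_\omega-f_{\omega'}\|_0^2=\frac43a^2\gamma^2d_H(\omega,\omega')/J$. If $\hat\omega$ minimizes $\|\hat f-f_{\hat\omega}\|_0$, then
\begin{equation}\label{eq:test}
\Err(\hat f)\ge\frac{a\gamma}3\cdot\frac{d_H(\hat\omega,\omega)}J .
\end{equation}

\paragraph{A coupling of the hypotheses.}
Write the density \eqref{eq:density} as
\[ \tfrac18A(\theta)(1+yz)+\tfrac18\big(1-A(\theta)+\sigma z\gamma\theta\big). \]
This is a mixture whose weights and first component do not depend on $\sigma$. Call a bag \emph{hidden} if it comes from the second component. For a hidden bag, $y$ and $z$ are independent uniform signs, and $\theta$ has conditional density proportional to $1-A(\theta)+\sigma z\gamma\theta$.

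The two functions $1-A(\theta)\pm\gamma\theta$ have the same integral and are at least $\frac13$. Their primitives differ by at most $\gamma$. The two quantile functions therefore differ by at most $3\gamma$. With an independent uniform variable $\Upsilon$ we can thus write
\[ \theta=\theta^\circ(\Upsilon)+\sigma z\,\delta(\Upsilon),\qquad|\theta^\circ|\le1,\quad|\delta|\le\tfrac32\gamma . \]

Let $V_j$ consist of $\kappa_j$, $y_j$ and the mixture component of bag $j$, together with $\Upsilon_j$ if the bag is hidden and $\theta_j$ if it is not. The law of $(V_j,z_j)$ does not depend on $\omega$. For a hidden bag, $z_j$ is uniform given $V_j$.

Given $(V_j,z_j)$, only the weak records of hidden bags depend on $\omega$. Call the law of a sign $u$ with mean $\tau\theta_j^\circ$ \emph{neutral}. With respect to the neutral law, such a record has density
\begin{equation}\label{eq:phi}
1+z_j\phi_j(u),\qquad\phi_j(u)=\frac{\omega_{\kappa_j}\tau\delta_ju}{1+\tau\theta^\circ_ju},\qquad|\phi_j|\le\beta ,
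\end{equation}
and $\phi_j$ has mean zero under the neutral law.

\subsection{Proof of Theorem~\ref{th:main}, Part 1}\label{app:fixed}

Let $\lambda$ be any value that is not feasible, for instance $\lambda_*/2$. Put $L=L(\lambda)$ and $H=H_\pi(pm,L)<\lambda^{-2r-1}$. Take $J=\lfloor\min\{D-1,\lambda^{-\nu}\}\rfloor$. Then $J\ge d(\lambda)/2$, so $1/L\le2J\lambda$. Let $B$ and the $b$ blocks be given by Lemma~\ref{lem:blocks} with $k=pm$.

{\bf (1) A reference law.}
Let $P$ be the law of all variables under $\rho_\omega$. Define $Q$ by two changes. For bags in $B$, remove the term $\sigma\gamma z\theta$ from the right-hand side of \eqref{eq:density}. For hidden bags outside $B$, make all weak records neutral.

Let $E$ consist of the seed, the types (strong or weak) of all records, $(\kappa_j,y_j,z_j,\theta_j)$ for $j\in B$, and $(V_j,z_j)$ for $j\notin B$. The joint law of $E$ and the stream under $Q$ does not depend on $\omega$. The $\chi^2$-bound gives $\KL_E(P\|Q)\le\gamma^2|B|$. Given $E$, the records are independent under both laws.

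{\bf (2) The contribution of one block.}
Let $n_i$ be the number of repeated positions in block $i$. Let $\mathcal J$ be the set of hidden bags outside $B$ that have exactly one record in block $i$, this record being weak. For $j\in\mathcal J$, let $Y_j$ be that record, and let $X_j$ consist of $z_j$ and all other records of bag $j$.

We bound $\KL_{E,\Pi}(P\|P^{(i)})$ by adding all records except $(Y_j)_{j\in\mathcal J}$ to $(E,\Pi)$ and using the chain rule. By \eqref{eq:phi}, the added records contribute at most $\beta^2n_i$.

For the remaining term, condition on all of $E$ except $(z_j)_{j\in\mathcal J}$, and on the records of all bags outside $\mathcal J$. Block $i$ is then a function of $Y$, and the rest of the stream is a function of $X$. Under $P$ the pairs $(X_j,Y_j)$ satisfy the hypotheses of Lemma~\ref{lem:two} with $\xi_j=z_j$ and $q=1$. Under $P^{(i)}$ they follow the product of their marginals. Lemma~\ref{lem:two} and the second part of Lemma~\ref{lem:add} yield
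\[ \KL_{E,\Pi}(P\|P^{(i)})\le\beta^2n_i+C\beta^2pm . \]

{\bf (3) Summation.}
Let $O$ consist of the seed, the labels and the final state. If $b\ge2$, then $pmb\le2H$. Lemma~\ref{lem:add} gives
\begin{equation}\label{eq:total}
\KL_O(P\|Q)\le\frac{\gamma^2H}L+C\beta^2H\le C'\gamma^2J\lambda H\le C'\gamma_0^2J .
\end{equation}
If $b=1$, each bag in $\mathcal J$ has only one record in the whole stream. After averaging over $z_j$, this record is neutral under $P$ as well. The divergence of the entire stream, together with the labels, is then at most $\gamma^2|B|+3\beta^2H$. So \eqref{eq:total} holds in this case too.

Let $\omega$ be uniform and choose $\gamma_0$ with $C'\gamma_0^2\le\frac1{10}$. Then
\[ \sum_{i=1}^JI(\omega_i;\hat\omega_i)\le I(\omega;O)\le J/10 . \]
Fano's inequality and the concavity of the binary entropy imply $\E\,d_H(\hat\omega,\omega)\ge J/4$. By \eqref{eq:test}, the error averaged over $\omega$ is at least $a\gamma_0\lambda^r/12$. \qed

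\subsection{Proof of the Lower Bound in Theorem~\ref{th:shuffle}}\label{app:shuffle}

The prior in Section~\ref{app:fixed} depends on $\lambda$ but not on $\pi$, and every order of length $nN$ satisfies $H_\pi(pm,L)\le n\min\{L,N\}$. Conditioning on $\pi$ therefore gives the lower bound $c\,n^{-r/(2r+\nu)}+c\,(nN)^{-r/(2r+1)}$. It remains to prove the lower bound $c\lambda^r$ for
\[ \lambda=\big(Npm\log^5(nN)\big)^{-1/(2r+1)} . \]
We take $J=1$ and $\omega=\sigma\in\{\pm1\}$. Throughout, we condition on the seed and on all $V_j$.

{\bf (1) Continuous time.}
Let each bag emit strong and weak records according to two independent Poisson processes of rate $\frac12$ on $[0,10N]$. With probability at least $0.99$ there are $nN$ records or more. Given this event, the first $nN$ of them form a shuffled stream. We add a counter to the state, so that the algorithm knows its position and ignores later records. It now uses $m'\lesssim m\log(nN)$ bits. By \eqref{eq:test} and Le Cam's two-point argument, it suffices to show that the final states for $\sigma=\pm1$ are within $\frac14$ in total variation.

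{\bf (2) Hybrids.}
At level $i$, cut $[0,10N]$ into $2^i$ equal intervals. For a hidden bag $j$ and an interval $I$, let $w_{j,I}=\sigma z_j$ if $j$ has a strong record in $I$. Otherwise let $w_{j,I}$ be a fresh uniform sign. In the hybrid $P_i^\sigma$, the weak records of $j$ in the level-$i$ interval $I$ have mean $\tau(\theta_j^\circ+\delta_jw_{j,I})$. All other records are unchanged.

The stream has its true law under $P_0^\sigma$. At a level $\ell$, the streams under $P_\ell^+$ and $P_\ell^-$ can be coupled to agree unless some bag has both types of record in one interval. This has probability at most $25nN^22^{-\ell}$.

We pass from level $i+1$ to level $i$ in three moves. Each move is made simultaneously for all hidden bags $j$ and all pairs $I',I''$ of left and right halves of a level-$i$ interval.
\begin{enumerate}
\item[(i)] If $j$ has a strong record in $I''$ but none in $I'$, replace $w_{j,I'}$ by $\sigma z_j$.
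\item[(ii)] If $j$ has a strong record in $I'$ but none in $I''$, replace $w_{j,I''}$ by $\sigma z_j$.
\item[(iii)] If $j$ has no strong record in $I'\cup I''$ and has a weak record in $I''$, replace $w_{j,I'}$ by $w_{j,I''}$.
\end{enumerate}
After these moves the stream has its law under $P_i^\sigma$.

{\bf (3) The cost of one move.}
Call an interval \emph{active} if the move may change its signs, and let $\Delta$ be its length. For an active interval $I$, let $\mathcal J_I$ be the set of hidden bags that have no strong record in $I$ (moves (i) and (ii)) or in $I'\cup I''$ (move (iii)). For $j\in\mathcal J_I$, let $Y_{j,I}$ be the list of weak records of $j$ in $I$, with their arrival times. Before the move, this list is governed by a fresh sign that is used nowhere else.

We first truncate the move: the sign of a list with more than $\ell$ records is left unchanged. This matters only if some bag emits more than $\ell$ weak records in a row, which has probability at most $10nN2^{-\ell}$.

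Let $P$ be the law after the truncated move and $Q$ the law before it. Let $E$ consist of all variables except the lists $Y_{j,I}$ and their own signs. It has the same law under $P$ and $Q$, and given $E$ the intervals are independent. Lemma~\ref{lem:add} applies, and only active intervals contribute.

Fix an active $I$. Condition on $\mathcal J_I$ and on all data of the bags outside $\mathcal J_I$. For $j\in\mathcal J_I$, put $Y_j=Y_{j,I}$, and let $X_j$ consist of all data of bag $j$ other than $Y_j$ and $w_{j,I}$. Under $P^{(I)}$ the variables $X_j$ and $Y_j$ are independent.

Let $\xi_j(X_j)$ be the replacement sign prescribed by the move, or $0$ if the move prescribes none. Let $\phi_j(Y_j)$ be the posterior mean of a uniform sign $w_{j,I}$ given $Y_j$, or $0$ if the list has more than $\ell$ records. By Bayes' formula, $(X_j,Y_j)$ has density $1+\xi_j\phi_j$ under $P$ with respect to $P^{(I)}$.

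Both $\xi_j$ and $\phi_j$ are centered, since the signs are uniform given the arrival times. Each of them vanishes unless bag $j$ has a record in a specified interval of length $\Delta$, which has probability at most $q=\min\{1,\Delta\}$. By \eqref{eq:phi}, $|\phi_j|\le\tanh(\ell\,\mathrm{artanh}\,\beta)\le\ell\beta$.

If $\ell\beta\le\frac1{40}$, Lemma~\ref{lem:two} bounds the contribution of $I$ by $C\Delta\ell^2\beta^2pm'$. There are at most $10N/\Delta$ active intervals, so
\[ \KL_{E,\Pi}(P\|Q)\lesssim N\ell^2\beta^2pm' \]
at every level.

{\bf (4) Summation.}
There are $3\ell$ moves between levels $\ell$ and $0$, for each value of $\sigma$. By Pinsker's inequality, the total variation distance between the two final states is at most
\[ 25nN^22^{-\ell}+6\ell\Big(10nN2^{-\ell}+C\ell\beta\sqrt{Npm'}\Big). \]
Take $\ell=\lceil C_1\log(nN)\rceil$ with $C_1$ so large that the terms containing $2^{-\ell}$ sum to at most $\frac18$. Since $\beta=\frac32\gamma_0\lambda^{r+1/2}$, our choice of $\lambda$ makes the remaining term $O(\gamma_0)$. For small $\gamma_0$ it is at most $\frac18$, and $\ell\beta\le\frac1{40}$ holds as well. \qed

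\subsection{Proof of Remark~\ref{rem:kernels}}

Take $J=1$ and six points with nonsingular Gram matrix. Two of them, $s_+$ and $s_-$, serve as the strong points $s_z$. A weak point has density $1+\tau\theta\varphi$ with respect to the uniform law on the other four, where $\varphi$ has mean zero and $\max|\varphi|=1$. Then $\mu_x=\mu_0+zv_0+\tau\theta v_1$. The vectors $\mu_0$ and $v_0$ are linearly independent and do not depend on $\varphi$, while $v_1\ne0$ is linear in $\varphi$. The mean-zero functions on four points form a three-dimensional space, so we can choose $\varphi$ with $v_1\perp\mu_0,v_0$.

The regression function $a(z-\sigma\gamma\theta)$ corresponds to $f=a\big(f_0-\sigma\gamma\tau^{-1}v_1/\|v_1\|^2\big)$, for a fixed $f_0\in\mathrm{span}(\mu_0,v_0)$. Moreover
\[ \Sigma=\mu_0\otimes\mu_0+v_0\otimes v_0+\tfrac{\tau^2}3\,v_1\otimes v_1+\tfrac{\sigma\gamma\tau}3\,(v_0\otimes v_1+v_1\otimes v_0). \]
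This operator has two eigenvalues of order one and one of order $\lambda$. For $\lambda$ below a constant depending on $G$, the eigenvector of the latter has a component of size $O(\gamma\sqrt\lambda)$ in $\mathrm{span}(\mu_0,v_0)$. For larger $\lambda$, all three eigenvalues are of order one. As in Lemma~\ref{lem:class}, we get $\|\Sigma^{1/2-r}f\|\le1$ for a small constant $a$ depending on $G$ and $r$. Also $\cN\le3$.

Formula \eqref{eq:phi} holds with $\varphi(s)$ in place of $u$. Steps (1)--(4) of Section~\ref{app:shuffle} therefore apply unchanged. So does Section~\ref{app:fixed}, with $J=1$, $L=\infty$ and $B=\emptyset$. It gives the lower bound $c\,(1+H')^{-r/(2r+1)}$ for any $H'\ge H_\pi(pm,\infty)$. We take $H'=nN$ in general and $H'=N\min\{n,pm\}$ for interleaved bags. \qed

\end{document}
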